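# FOLLOWING APPROXIMATE LOCAL MINIMIZERS OF DEFINABLE PARAMETRIC NONLINEAR PROGRAMS IN AN OPTIMAL NUMBER OF STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tracking theorems for parametric SQP methods presuppose a continuous, regular path of solutions, and a single fold destroys such a path. We analyze a homotopy method that needs neither a path nor a second-order condition. Suppose that the data have Lipschitz derivatives of order $p$ and are definable (for instance polynomial or analytic), that the nearly feasible points form a bounded set, and that the feasible points satisfy the Mangasarian-Fromovitz condition. Given a feasible start, a large enough penalty parameter and a derivative bound, the method terminates in $O(\epsilon^{-1/p})$ steps. For every parameter value it returns a point with KKT residual at most $\epsilon$ that is optimal up to $O(\epsilon^{1+1/p})$ on a ball with radius of order $\epsilon^{1/p}$. Each step uses one evaluation of the data and one nonconvex polynomial subproblem. A variant attains the KKT bound with the same order of evaluations and $O(1/\epsilon)$ linear programs. No deterministic method improves the exponent $1/p$, even on a semialgebraic family of strongly convex problems. Without definability, both methods still terminate finitely, and they track isolated paths of local minimizers along which the Mangasarian-Fromovitz condition holds.

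**Key words.** Parametric nonlinear programming, homotopy methods, degenerate problems, exact penalty functions, o-minimal structures, evaluation complexity.

**AMS subject classifications.** 90C30, 90C31, 90C60, 65K05, 03C64

## 1. Introduction

A homotopy method solves a family of related nonlinear programs by moving a parameter in small steps and updating the solution along the way. This is well understood while the solution is regular. In a nonconvex family, however, a minimizer can vanish at a fold, become a saddle point at a bifurcation, or cease to be isolated, and its multipliers can jump. We show that for definable problems these events do not change the worst-case order of the number of steps.

The problem is

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x,t)\qquad\text{subject to}\ \ c(x,t)\ge 0, \tag{1.1}$$

where $t\in[0,1]$ and $c$ has $m$ components, with Jacobian $J(x,t)$ in $x$. The constraint violation and the optimality residual are

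$$v=\max\{0,-c_1,\dots,-c_m\},\qquad \eta(x,y,t)=\max\{\|\nabla_xf-J^Ty\|_1,\ \|\min(c,y)\|_\infty\}.$$

A point $x$ is a *KKT point* of problem $t$ if $\eta(x,y,t)=0$ for some $y$.

**Definition 1.1.** The *Mangasarian-Fromovitz constraint qualification* (MFCQ) holds at a feasible point if no convex combination of the active constraint gradients vanishes.

Fix a compact box $X\subset\mathbb R^n$ containing the starting point. Let $X_1$ be the box enlarged by one in every direction, and let $\Omega=X_1\times[0,1]$. The first assumption is always in force. The other two are used only where stated.

**Assumption 1.1.** *For an integer $p\ge1$, the functions $f$ and $c$ have locally Lipschitz derivatives of order $p$ in $(x,t)$.*

**Assumption 1.2.** *The restriction of $(f,c)$ to $\Omega$ belongs to a family $\mathcal F$ that is definable in an o-minimal structure.*

**Assumption 1.3.** *There is a $v_0>0$ such that $v(x,t)\le v_0$ implies $x\in X$. The MFCQ holds at every feasible point, for every $t$.*

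Definability is recalled in Section 2.2. All polynomial problems of a given size and degree form one definable family, and so does any single problem that is analytic near $\Omega$. An *evaluation* returns $f$, $c$ and their derivatives up to order $p$ at one point. The case $p=2$ is the setting of exact Hessian SQP.

Section 2 studies the near-critical values of a penalty function. Section 3 states the method and Section 4 proves its convergence. Sections 5 and 6 do the same for the linear programming variant. Section 7 gives examples and the lower bound, and Section 8 concludes.

### 1.1. Previous work

Our starting point is the paper of Kungurtsev and Diehl [15]. Their Theorem 4.3 asserts finite termination and tracking for a parametric SQP method. It assumes the strict MFCQ, strong second-order sufficiency, a Lipschitz primal-dual path, a uniform domain of quadratic convergence and a uniform error bound. Its proof takes steps proportional to the tracking error. Their Theorem 6.2 allows degenerate constraints, but it keeps second-order sufficiency, excludes folds and does not give finite termination.

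Kungurtsev and Jäschke [16] handle nonunique multipliers under the MFCQ with constant rank and strong second-order conditions. The recent Riemannian method of Kungurtsev [14] uses conditions of the same kind. For generalized equations, Dontchev et al. [8] obtain fourth-order accuracy at grid points under strong regularity, and Roubal and Valdman [21] work under strong subregularity. All of these results concern the neighborhood of a regular solution.

Guddat et al. [11] describe jumps at generic singularities. Limiting evolutions of critical points with jumps are constructed by Agostiniani et al. [1] and Almi et al. [2]. We know of no step bound for (1.1) in this line of work. For a single unconstrained problem, order-$p$ methods take $O(\epsilon^{-(p+1)/p})$ evaluations [3]. Approximate minimality on a small ball is studied by Cartis et al. [4].

Several of our tools are borrowed. Our subproblem has the form of the local minimization scheme of Efendiev and Mielke [9] for rate-independent systems, and we use it as in Ekeland's principle [10]. Lemma 2.3 is a variant of Yomdin's quantitative Sard theorem [22], proved by the curve selection argument of Kurdyka [17]. That argument also underlies length bounds for gradient descent [12] and for sweeping processes [5]. Selecting a multiplier by maximizing $\partial_tL$ comes from sensitivity analysis [19] and is the jump step of [16].

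**Contribution:** Under Assumptions 1.1–1.3 we compute approximate local minimizers for all $t\in[0,1]$ in $O(\epsilon^{-1/p})$ steps (Theorem 4.2), and we show that this exponent is optimal (Theorem 7.1). The constraints may be nonconvex and move with $t$, and nothing is assumed about the set of solutions. Theorem 4.3 obtains, for our method, the tracking and finite termination conclusions of [15, Theorem 4.3] under weaker hypotheses and without definability.

### 1.2. Notation

We write $z=(x,t)$. The norm $\|\cdot\|$ is the maximum norm, and gradients are measured in the dual norm $\|\cdot\|_1$. The unit simplex with coordinates $w_0,\dots,w_m$ is $S$, and $S_{\mathcal A}$ is its face supported on the index set $\mathcal A$. We set $M_f=\max_\Omega\|\nabla_xf\|_1$.

## 2. Penalty functions and near-critical values

### 2.1. The penalty residual

For $\rho\ge1$ let $F_0=f$ and $F_i=f-\rho c_i$. The usual $\ell_\infty$ penalty function is

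$$\phi=\max_{0\le i\le m}F_i=f+\rho v.$$

To $u=(x,w)\in U=X_1\times S$ we attach the multiplier $y=\rho(w_1,\dots,w_m)$ and set

$$L(u,t)=\sum_iw_iF_i=f-y^Tc,\qquad \sigma(u,t)=\max\Big\{\|\nabla_xL(u,t)\|_1,\ \max_{i:\,w_i>0}(\phi-F_i)\Big\}.$$

The analogous quantity for the constraints alone is

$$\chi(x,t)=\min_\pi\ \max\Big\{\|J^T\pi\|_1,\ \max_{i:\,\pi_i>0}(v+c_i)\Big\},$$

where $\pi$ ranges over the unit simplex of $\mathbb R^m$. Both $\sigma$ and $\chi$ are lower semicontinuous. At a feasible point, $\chi>0$ is the MFCQ. At an infeasible point, $\chi>0$ says that $x$ is not stationary for $v(\cdot,t)$.

**Lemma 2.1.** *We have $\eta\le\max\{\sigma,v\}$. If $w_0>0$, then $\rho v\le\sigma$. If $w_0=0$, then $\rho\chi\le\sigma+M_f$.*

*Proof.* Note that $\phi-F_0=\rho v$ and $\phi-F_i=\rho(v+c_i)$. The number $\min(c_i,y_i)$ is at least $-v$. It is at most $0$ if $y_i=0$, and at most $c_i\le\sigma/\rho$ otherwise. This proves the first two claims. For the third, take $\pi=(w_1,\dots,w_m)$. ∎

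**Lemma 2.2.** *Let $g_i\in\mathbb R^n$ and $\beta_i\in\mathbb R$ for $i\in\mathcal A\neq\emptyset$, and let $\theta\ge0$. The set $W=\{w\in S_{\mathcal A}:\|\sum w_ig_i\|_1\le\theta\}$ is nonempty if and only if $\max_{i\in\mathcal A}g_i^Td+\theta\|d\|\ge0$ for all $d$. In that case*

$$\min_d\Big\{\max_{i\in\mathcal A}(\beta_i+g_i^Td)+\theta\|d\|\Big\}=\max_{w\in W}w^T\beta,$$

*and both extrema are attained.*

*Proof.* This is linear programming duality. ∎

In particular, suppose that $\hat x$ locally minimizes $\max_iG_i(x)+\theta\|x-\bar x\|$, with $G_i$ of class $C^1$. By the triangle inequality it also does so with $\hat x$ in place of $\bar x$. Hence $W\ne\emptyset$ for the gradients of the $G_i$ that attain the maximum at $\hat x$.

Let $T_i$ be the Taylor polynomial of degree $p$ of $F_i$ at $\bar z\in\Omega$. By Assumption 1.1 there is an $M\ge1$, depending on $\rho$ but not on $\bar z$, such that $F_i$, $T_i$ and their gradients are $M$-Lipschitz on $\Omega$, and

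$$|F_i(z)-T_i(z)|\le M\|z-\bar z\|^{p+1},\qquad\|\nabla F_i(z)-\nabla T_i(z)\|_1\le M\|z-\bar z\|^p.$$

Given a tolerance $\epsilon\in(0,1]$, define

$$\alpha=\epsilon/16,\qquad\theta=14\alpha,\qquad\Delta=(\alpha/M)^{1/p}<1.$$

Then

$$|F_i(z)-T_i(z)|\le\alpha\Delta,\quad\|\nabla F_i(z)-\nabla T_i(z)\|_1\le\alpha\qquad\text{if }z\in\Omega,\ \|z-\bar z\|\le\Delta. \tag{2.1}$$

### 2.2. Definable families

An o-minimal structure is a class of subsets of Euclidean spaces that contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. A family of functions indexed by finitely many real parameters is *definable* if its joint graph belongs to the structure. We use three standard facts [6, 7].

- Objects defined from definable ones by first-order formulas are definable.
- A definable family of nonempty sets has a definable selection.
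- For a definable family of subsets of $\mathbb R$, the number of components is uniformly bounded. For a definable family of maps from subsets of $\mathbb R$ to $\mathbb R^q$, each domain splits into a uniformly bounded number of points and open intervals, such that on each interval every coordinate is $C^1$ and monotone.

We apply these with $\rho,M,\epsilon,\Delta$ and the member of $\mathcal F$ among the parameters, so the bounds do not depend on them.

Along a $C^1$ curve in $U\times[0,1]$ defined on an open interval, $\sum_i w_i'=0$, and $w_i'=0$ wherever $w_i=0$. Therefore $\sum_iw_i'F_i=\sum_{w_i>0}w_i'(F_i-\phi)$, and

$$|L(u,t)'-\partial_tL(u,t)\,t'|\le\sigma(u,t)\,(\|x'\|+\|w'\|_1). \tag{2.2}$$

If all coordinates are monotone, then $\int(\|x'\|+\|w'\|_1)\le\Gamma:=n\operatorname{diam}X_1+m+1$.

### 2.3. Bands of near-critical values

Define

$$\mu(r,t)=\min\{\lambda\in[\epsilon,4M]:\ \sigma(u,t)\le\lambda\text{ and }|r-L(u,t)|\le\epsilon+\lambda\Delta\text{ for some }u\in U\},$$

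with $\min\emptyset=\infty$. By compactness, $\mu$ is well defined and lower semicontinuous, and $\Theta(t)=\int_{\mathbb R}dr/\mu(r,t)$ is finite.

**Lemma 2.3.** *Under Assumption 1.2, $\Theta(t)\le K_1$, where $K_1$ depends only on $\mathcal F$, $X$ and $p$.*

*Proof.* Treat $t$ as another parameter. Where $\lambda(r)=\mu(r,t)$ is finite, select definably $u(r)\in U$ and $s(r)\in[-1,1]$ with

$$\sigma(u(r),t)\le\lambda(r),\qquad r=L(u(r),t)+(\epsilon+\lambda(r)\Delta)s(r).$$

Apart from finitely many points, the domain consists of a uniformly bounded number of intervals on which $u$, $s$ and $\lambda$ are $C^1$ and coordinatewise monotone. Differentiate in $r$, apply (2.2) and divide by $\lambda$:

$$1/\lambda\le\|x'\|+\|w'\|_1+2|s'|+\Delta|(\log\lambda)'|.$$

The integral over one interval is at most $\Gamma+4+\Delta\log(4M/\epsilon)$. The last term is at most $p\Delta\log(1/\Delta)\le p$. ∎

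Now consider the compact set

$$V(t)=\{r:\ \sigma(u,t)\le\epsilon\text{ and }|r-L(u,t)|\le\epsilon\text{ for some }u\in U\}.$$

**Lemma 2.4.** *Under Assumption 1.2 there is an integer $B$, depending only on $\mathcal F$ and $X$, with the following property. There are at most $B$ breakpoints, including $0$ and $1$, such that on each open interval $I$ between consecutive breakpoints, $V(t)$ is the union of a constant number, at most $B$, of intervals $[\underline r_j(t),\overline r_j(t)]$. These* bands *have continuous endpoints, satisfy $\overline r_j<\underline r_{j+1}$, and have width at most $K_1\epsilon$.*

*For each band there is a continuous function $\omega_j$ on $I$ such that $\partial_tL(u,t)\le\omega_j(t)$ whenever $\sigma(u,t)\le\epsilon$ and $L(u,t)$ lies in the band. For $t'\le t''$ in $I$,*

$$\int_{t'}^{t''}\omega_j\,dt\le\overline r_j(t'')-\underline r_j(t')+\Gamma\epsilon. \tag{2.3}$$

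*Proof.* The number of components of $V(t)$ is uniformly bounded. This number and the endpoints of the components are definable in $t$. Since $\mu=\epsilon$ on $V(t)$, Lemma 2.3 bounds the widths.

For each component, the set $\{u:\sigma(u,t)\le\epsilon,\ \underline r_j(t)\le L(u,t)\le\overline r_j(t)\}$ is nonempty and compact. Select definably a maximizer $u_j(t)$ of $\partial_tL(\cdot,t)$ on it, and put $\omega_j(t)=\partial_tL(u_j(t),t)$. Choose the breakpoints so that between them the number of components is constant and $\underline r_j,\overline r_j,u_j$ are $C^1$ and coordinatewise monotone. Integrating (2.2) along $u_j$ gives (2.3). ∎

## 3. A homotopy method for local minimizers

### 3.1. The subproblem

At the iterate $z_k=(x_k,t_k)$, expand the $F_i$ and let $\psi_k=\max_iT_i$. For $t_k\le t\le\bar t_k=\min\{t_k+\Delta,1\}$ consider

$$E_k(t)=\min_{\|x-x_k\|\le\Delta}\ \psi_k(x,t)+\theta\|x-x_k\|. \tag{3.1}$$

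A global minimizer of (3.1) is called *remote* if $\|x-x_k\|\ge\Delta/2$. The method keeps the model until a remote minimizer appears.

At a minimizer $x$ that is not remote, let $\mathcal A=\{i:T_i(x,t)=\psi_k(x,t)\}$. By Lemma 2.2 and the remark following it, the linear program

$$\underset{w\in S_{\mathcal A}}{\text{maximize}}\ \sum_iw_i\partial_tT_i(x,t)\qquad\text{subject to}\ \Big\|\sum_iw_i\nabla_xT_i(x,t)\Big\|_1\le\theta \tag{3.2}$$

has a solution. It supplies the multiplier.

For $p=2$, problem (3.1) is a parametric quadratically constrained program built from exact Hessians. It needs no further evaluations, and it is a semialgebraic problem whose size depends only on $n$, $m$ and $p$. It is nonconvex, and we assume that it is solved exactly. Some such cost is to be expected, since checking local minimality is NP-hard even for quadratic programs [18].

### 3.2. Statement of the algorithm

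**Algorithm 3.1** Homotopy with polynomial models.

1. Given $x_0,\rho,M,\epsilon$, set $t_0=0$ and $k=0$.
2. If $x_k\notin X$, stop with *failure*. Otherwise evaluate the data at $z_k$.
3. If (3.1) has a remote minimizer for some $t\in[t_k,\bar t_k]$, let $t_{k+1}$ be the least such $t$, and let $x_{k+1}$ be a remote minimizer there.
4. Otherwise let $t_{k+1}=\bar t_k$, and let $x_{k+1}$ be any minimizer there. If in this case $t_{k+1}=1$, call the iteration *final*.
5. For $t\in[t_k,t_{k+1})$, and also for $t=1$ in a final iteration, output $u(t)=(x(t),w(t))$ solving (3.1) and (3.2), with its multiplier $y(t)$.
6. After a final iteration stop with *success*. Otherwise increase $k$ and go to Step 2.

The set of values $t$ in Step 3 is closed, so its least element exists. It may equal $t_k$. A run of such iterations carries the method to a different branch at a fixed parameter value. The output need not be continuous in $t$.

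## 4. Convergence

We state the first lemma in terms of a step length $\ell$, so that it can be reused in Section 6.

**Lemma 4.1.** *Algorithm 3.1 has the following properties with $\ell=\Delta$.*

*(a) $E_k$ is continuous and $\|z_{k+1}-z_k\|\le\ell$. Every output of iteration $k$ satisfies $\|(x(t),t)-z_k\|\le\ell$, $\ \sigma(u(t),t)\le\epsilon$ and $|E_k(t)-L(u(t),t)|\le\epsilon/2$.*

*(b) $\min_{\|x-x_k\|\le\ell}\phi(x,t_k)-\epsilon\le E_k(t_k)\le\phi(z_k)$.*

*(c) Let $k\le k'$ be iterations, and let $\omega$ be integrable with $\partial_tL(u(t),t)\le\omega(t)$ almost everywhere on $[t_k,t_{k'}]$. Then*

$$E_{k'}(t_{k'})-E_k(t_k)\le\int_{t_k}^{t_{k'}}\omega\,dt+2\epsilon-\frac{\epsilon\ell}4(k'-k).$$

*(d) Let $k<k'$. If $t_{k+1}=t_{k'}$, then $E_{k'}(t_{k'})\le E_k(t_{k+1})+\epsilon/2$. If $t_k=t_{k'}$, then $\phi(z_{k'})\le\phi(z_k)+\epsilon$, also when $z_{k'}$ is the last point generated.*

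*(e) For each $t$, at most $(4\Theta(t)+1)/\ell$ iterations have $t_k=t_{k+1}=t$.*

*(f) $\phi(x(t),t)\le\phi(x,t)+\epsilon\Delta$ whenever $\|x-x(t)\|\le\Delta/2$. If $w_0(t)>0$, then $v(x(t),t)\le\epsilon\Delta$.*

*Proof.* *Parts (a), (b) and (f).* The function $E_k$ is $M$-Lipschitz, and the distance bounds hold by construction. An output is never remote. By (2.1) and (3.2) it satisfies $\|\nabla_xL\|_1\le\theta+\alpha$, and $\phi-F_i\le2\alpha\Delta$ for $i\in\mathcal A$. Also $|E_k-L|\le\theta\Delta/2+\alpha\Delta\le\epsilon/2$. This proves (a) and the second claim of (f). Part (b) follows from (2.1) and $\psi_k(z_k)=\phi(z_k)$.

If $\|x-x(t)\|\le\Delta/2$, then $x$ is admissible in (3.1), so $\psi_k(x(t),t)\le\psi_k(x,t)+\theta\Delta/2$. Passing to $\phi$ costs $2\alpha\Delta$, and $9\alpha\le\epsilon$. This proves (f).

*Parts (c) and (d).* Let $t\in[t_k,t_{k+1})$. Apply Lemma 2.2 to (3.2), with $\beta_i=\partial_tT_i$, and let $d$ attain the minimum. For small $s>0$, the point $x(t)+sd$ is admissible in (3.1) at $t+s$. Hence

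$$E_k(t+s)\le E_k(t)+s\sum_iw_i(t)\partial_tT_i(x(t),t)+o(s).$$

It follows that $E_k'(t)\le\partial_tL(u(t),t)+\alpha$ almost everywhere.

Put $\tau_k=t_{k+1}-t_k$. By (2.1),

$$\phi(z_{k+1})\le E_k(t_{k+1})-\theta\|x_{k+1}-x_k\|+\alpha\Delta. \tag{4.1}$$

If iteration $k$ is not final, either $x_{k+1}$ is remote or $\tau_k=\Delta$. In both cases $\|x_{k+1}-x_k\|\ge(\Delta-\tau_k)/2$, so

$$\phi(z_{k+1})\le E_k(t_{k+1})-6\alpha\Delta+7\alpha\tau_k. \tag{4.2}$$

Together with (b), this gives

$$E_{k+1}(t_{k+1})-E_k(t_k)\le\int_{t_k}^{t_{k+1}}\omega\,dt+8\alpha\tau_k-6\alpha\Delta.$$

Summing proves (c). By (4.2) and (b), a nonfinal iteration with $\tau_k=0$ lowers both $\phi(z_k)$ and $E_k(t_k)$. Any iteration satisfies $\phi(z_{k+1})\le E_k(t_{k+1})+\alpha\Delta$ by (4.1). These facts and (b) give (d).

*Part (e).* Let $t_k=t_{k+1}=t$, with iteration $k$ not final. Put $\gamma=\phi(z_k)-\phi(z_{k+1})$. Then $6\alpha\Delta\le\gamma\le M\Delta$. On the ball $\|x-x_k\|\le\Delta$, inequality (4.2) gives

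$$\psi_k(x,t)\ge E_k(t)-\theta\Delta\ge\phi(z_{k+1})-8\alpha\Delta\ge\phi(z_k)-\tfrac73\gamma.$$

A minimizer $\tilde x$ of $\psi_k(x,t)+(3\gamma/\Delta)\|x-x_k\|$ on this ball is therefore interior, and $\phi(z_k)-\frac73\gamma\le\psi_k(\tilde x,t)\le\phi(z_k)$.

Let $\lambda=4\gamma/\Delta\in[\epsilon,4M]$. Lemma 2.2 and (2.1) give a point $\tilde u=(\tilde x,\tilde w)$ with

$$\sigma(\tilde u,t)\le3\gamma/\Delta+\alpha\le\lambda,\qquad|L(\tilde u,t)-\psi_k(\tilde x,t)|\le\gamma/6.$$

Every $r\in[\phi(z_{k+1}),\phi(z_k)]$ is within $4\gamma=\lambda\Delta$ of $L(\tilde u,t)$, so $\mu(r,t)\le\lambda$. This interval thus contributes at least $\Delta/4$ to $\Theta(t)$. The intervals of different iterations do not overlap, and at most one iteration is final. ∎

**Theorem 4.1.** *Algorithm 3.1 stops after $N\le CM/(\epsilon\ell)$ iterations, where $\ell=\Delta$ and $C$ depends only on $X$. Under Assumption 1.2,*

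$$N\le K/\ell,$$

*where $K$ depends only on $\mathcal F$, $X$ and $p$.*

*Proof.* Apply Lemma 4.1(b) and (c) with $k=0$ and $\omega=M$. Every iteration $k'$ satisfies $\epsilon\ell k'/4\le M\operatorname{diam}\Omega+M+3\epsilon$. This is the first claim.

Now let Assumption 1.2 hold. Call iteration $k$ *advancing* if $t_{k+1}>t_k$. Call an advancing iteration *exceptional* if $[t_k,t_{k+1}]$ contains a breakpoint of Lemma 2.4. At most $2B$ iterations are exceptional.

Any other advancing iteration has $[t_k,t_{k+1}]\subset I$ for one of the intervals $I$. By (a), for $t\in[t_k,t_{k+1})$,

$$L(u(t),t)\in[E_k(t)-\epsilon/2,\ E_k(t)+\epsilon/2]\subset V(t).$$

The middle interval lies in a single band. By continuity, its index $j(k)$ does not depend on $t$, and the interval still lies in that band at $t_{k+1}$. If $k'$ is the next advancing iteration and also belongs to $I$, then (d) gives

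$$E_{k'}(t_{k'})\le E_k(t_{k+1})+\epsilon/2\le\overline r_{j(k)}(t_{k'}).$$

Hence $j(k')\le j(k)$. Within $I$, the method never returns to a band that it has left.

Group the nonexceptional advancing iterations by their pair $(I,j)$, and let each exceptional iteration form its own group. There are at most $B^2+2B$ groups, and each is consecutive among the advancing iterations. Let $k$ and $k'$ be the first and last members of the group $(I,j)$. Part (c) applies with $\omega=\omega_j$, and (2.3) yields

$$
\begin{aligned}
\frac{\epsilon\ell}4(k'-k)&\le\big[\overline r_j(t_k)-\underline r_j(t_{k'})\big]+\big[\overline r_j(t_{k'})-\underline r_j(t_k)+\Gamma\epsilon\big]+2\epsilon\\
&\le(2K_1+\Gamma+2)\epsilon.
\end{aligned}
$$

Thus a group, together with the iterations between its members, has at most $1+4(2K_1+\Gamma+2)/\ell$ iterations. The remaining iterations form at most $B^2+2B+1$ runs, each at a fixed $t$. By (e) and Lemma 2.3, each run has at most $(4K_1+1)/\ell$ iterations. Since $\ell\le1$, adding these bounds proves the theorem. ∎

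Theorem 4.1 uses no constraint qualification. A condition on the constraints is needed only to exclude failure and to return from $\phi$ to (1.1). The following is our main result.

**Theorem 4.2.** *Let Assumption 1.3 hold, and let $x_0$ be feasible at $t=0$. There are $\bar\rho$ and $\bar\epsilon>0$ such that, for $\rho\ge\bar\rho$ and $\epsilon\le\bar\epsilon$, Algorithm 3.1 succeeds, and for every $t\in[0,1]$,*

$$\eta(x(t),y(t),t)\le\epsilon, \tag{4.3}$$

$$v(x(t),t)\le\epsilon\Delta,\qquad f(x(t),t)\le f(x,t)+\epsilon\Delta\quad\text{for all feasible }x\text{ with }\|x-x(t)\|\le\Delta/2. \tag{4.4}$$

*If Assumption 1.2 also holds, the number of iterations, and of evaluations, is at most $K(16M/\epsilon)^{1/p}$.*

*Proof.* By the MFCQ, lower semicontinuity and compactness, we can reduce $v_0$ so that $\chi\ge\chi_0>0$ on $\{v\le v_0\}$. Choose $\bar\rho\ge1$ with

$$\bar\rho>(1+M_f)/\chi_0,\qquad\bar\rho\ge4\big(\max_\Omega f-\min_\Omega f+1\big)/v_0.$$

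By Lemmas 2.1 and 4.1(a), any output with $v\le v_0$ has $w_0>0$, and hence $v\le\epsilon$ and $\eta\le\epsilon$. Since $\ell\le\epsilon^{1/p}$, we can choose $\bar\epsilon\le\min\{1,v_0/8\}$ so that $v$ changes by at most $v_0/8$ over any distance $2\ell$ in $\Omega$.

We show by induction that the first iterate at each value of $t$ has $v\le v_0/4$. This holds for $z_0$. Suppose it holds for $z_k$. By Lemma 4.1(d) and $\phi=f+\rho v$, all iterates with the same $t$ have $v\le v_0/2$, so none causes failure. Their outputs have $v\le v_0$, and therefore $v\le\epsilon$. The first iterate with larger $t$ lies within $2\ell$ of such an output, so its violation is at most $\epsilon+v_0/8\le v_0/4$.

By Theorem 4.1 the algorithm succeeds within the stated number of iterations. Every output satisfies (4.3) and $w_0>0$. Lemma 4.1(f) gives (4.4), because $f\le\phi$ with equality at feasible points. ∎

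Property (4.4) excludes nondegenerate saddle points. Call a KKT point *nondegenerate* if the active gradients are independent, strict complementarity holds, and the reduced Hessian of the Lagrangian is nonsingular.

**Corollary 4.1.** *In Theorem 4.2, let $p\ge2$ and fix $\rho$ and $M$. Fix a $t$ at which all KKT points are nondegenerate. Then, as $\epsilon\to0$, the point $x(t)$ is within $O(\epsilon)$ of a strict local minimizer of (1.1).*

*Proof.* The KKT pairs with $\|y\|_1\le\rho$ are isolated and form a compact set, so there are finitely many. By (4.3), every limit point $(x^*,y^*)$ of $(x(t),y(t))$ is one of them. Near it, the map $(\nabla_xf-J^Ty,\ \min(c,y))$ is $C^1$ with nonsingular Jacobian. Along the corresponding subsequence we therefore have $\|x(t)-x^*\|=O(\epsilon)$, and

$$\phi(x(t),t)\ge f(x(t),t)-c(x(t),t)^Ty^*\ge f(x^*,t)-O(\epsilon^2).$$

Suppose the reduced Hessian has a negative eigenvalue. Moving on the manifold of active constraints gives feasible points $x$ with $\|x-x^*\|=\Delta/4$ and $f(x,t)\le f(x^*,t)-\kappa\Delta^2$, for a fixed $\kappa>0$. Since $\epsilon=O(\Delta^2)$, Lemma 4.1(f) applies and gives $\kappa\Delta^2\le O(\Delta^3)$, a contradiction. So the reduced Hessian is positive definite. ∎

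When an isolated path exists, the method stays near it. The next theorem uses neither Assumption 1.2 nor Assumption 1.3. For a path $x^*(t)$ with multiplier sets $\Lambda(t)$, write

$$q(x,t)=\|x-x^*(t)\|,\qquad\delta(x,y,t)=q(x,t)+\operatorname{dist}(y,\Lambda(t)).$$

**Theorem 4.3.** *Let $x^*:[0,1]\to\operatorname{int}X$ be a continuous path of local minimizers satisfying the MFCQ. Suppose that, for some $R>0$ and all $t$, problem $t$ has no other KKT point with $q\le R$. Fix a sufficiently large $\rho$ and a corresponding $M$.*

*(i) For each $\delta_1>0$ there are $\bar\delta,\bar\epsilon>0$ such that, if $q(z_0)\le\bar\delta$ and $\epsilon\le\bar\epsilon$, then Algorithm 3.1 succeeds, and (4.3) and $q(x(t),t)\le\delta_1$ hold for all $t$.*

*(ii) Suppose also that $x^*$ is Lipschitz, and that for some $\bar C,\bar\eta>0$ we have $\delta\le\bar C\eta$ whenever $q\le R$ and $\eta\le\bar\eta$. Then, for small $q(z_0)$ and $\epsilon$,*

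$$\delta(x(t),y(t),t)\le\bar C\epsilon\quad\text{for all }t,\qquad N\le C'\big(1+q(z_0)/\epsilon\big)/\ell,$$

*where $\ell=\Delta$ and $C'$ is independent of $\epsilon$ and $x_0$.*

*Proof.* Reduce $R$ so that the tube $\{q\le R\}$ lies in $X\times[0,1]$ and $\chi\ge\chi_0>0$ on it. Take $\rho>(1+M_f)/\chi_0$. By Lemma 2.1, in the tube $\sigma\le1$ implies $\eta\le\sigma$. In particular, $\sigma=0$ implies $x=x^*(t)$.

By Robinson's theorem [20], near a point satisfying the MFCQ, the distance from $x$ to the feasible set of problem $t$ is at most $\kappa v(x,t)$. By compactness one $\kappa$ serves along the whole path. For $\rho\ge\kappa M_f$, comparison with a nearest feasible point shows that $x^*(t)$ locally minimizes $\phi(\cdot,t)$. It is the only stationary point in the tube, so it is a strict local minimizer.

Fix $\hat t$ and a small closed ball about $x^*(\hat t)$ on which this point is the unique minimizer. For $t$ near $\hat t$, every minimizer of $\phi(\cdot,t)$ on that ball is interior, hence stationary, hence equal to $x^*(t)$. By compactness we can reduce $R$ so that $x^*(t)$ is the unique minimizer of $\phi(\cdot,t)$ on $\{q(\cdot,t)\le R\}$ for every $t$.

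*(i)* We may assume $\delta_1\le R$. Put $f^*(t)=f(x^*(t),t)$ and

$$\beta=\min\{\phi(x,t)-f^*(t):\delta_1/2\le q(x,t)\le R\}>0,\qquad\bar\delta=\min\{\delta_1/4,\ \beta/(2M)\}.$$

Choose $\bar\epsilon<\min\{1,\beta/2\}$ so small that two conditions hold. First, $q$ changes by at most $\bar\delta/2$ over any distance $2\ell$. Second, $q\le R$ and $\sigma\le\bar\epsilon$ imply $q\le\bar\delta/2$. The latter is possible by compactness and the lower semicontinuity of $\sigma$.

Suppose the first iterate at some value of $t$ has $q\le\bar\delta$. By Lemma 4.1(d), all iterates at this value satisfy $\phi-f^*\le M\bar\delta+\epsilon<\beta$. They cannot enter the shell $\delta_1/2\le q\le R$, and their steps are too short to cross it. So they have $q<\delta_1/2$. Their outputs lie in the tube, and hence satisfy (4.3) and $q\le\bar\delta/2$. The first iterate with larger $t$ then has $q\le\bar\delta$. Induction and Theorem 4.1 prove (i).

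*(ii)* The bound on $\delta$ follows from (4.3). Let $x^*$ be differentiable at $t\in(0,1)$, and let $y^*\in\Lambda(t)$. The nonnegative function $s\mapsto c(x^*(s),s)^Ty^*$ vanishes at $s=t$, so its derivative there is zero. Using stationarity,

$$(f^*)'(t)=\partial_tf(x^*(t),t)-\partial_tc(x^*(t),t)^Ty^*.$$

Taking $y^*$ nearest to $y(t)$ gives $\partial_tL(u(t),t)\le(f^*)'(t)+C''\epsilon$ almost everywhere, for a constant $C''$. By Lemma 4.1(b),

$$E_0(0)\le f^*(0)+Mq(z_0),\qquad E_{N-1}(t_{N-1})\ge f^*(t_{N-1})-\epsilon.$$

Lemma 4.1(c) now yields $\epsilon\ell(N-1)/4\le Mq(z_0)+(C''+3)\epsilon$. ∎

The hypotheses of [15, Theorem 4.3] imply those of Theorem 4.3, when the error bound there is read on a neighborhood independent of $t$. Indeed, the strict MFCQ and strong second-order sufficiency make the KKT point locally unique for all nearby $t$, by Kojima's theorem [13]. For $p=2$ and a small initial error $\delta_0>0$, the choice $\epsilon=\delta_0/\bar C$ gives $\delta\le\delta_0$ at every $t$ in $O(\delta_0^{-1/2})$ steps. No domain of quadratic convergence is needed.

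## 5. An algorithm with linear programming subproblems

If only (4.3) is required, the nonconvex subproblem can be avoided. We take short steps of length at most $h=\Delta^p=\alpha/M$ on a Taylor model, and renew the model only after moving a distance of about $\Delta$.

Let $T_i$ be the polynomials in use at iteration $k$, expanded at a center $\bar z$, and let $\psi_k=\max_iT_i$. Set

$$a_i=T_i(z_k),\quad g_i=\nabla_xT_i(z_k),\quad b_i=\partial_tT_i(z_k),\quad r_k=\psi_k(z_k),$$

$$\mathcal A=\{i:a_i\ge r_k-2\alpha\},\qquad P(d,\tau)=\max_{i\in\mathcal A}(a_i+g_i^Td+b_i\tau).$$

### 5.1. Corrector step

The corrector solves a linear program whose value defines $\lambda_k\in[0,M]$:

$$\min_{\|d\|\le h}P(d,0)=r_k-\lambda_kh. \tag{5.1}$$

By the minimax theorem this value equals $\max_{w\in S_{\mathcal A}}(w^Ta-h\|\sum w_ig_i\|_1)$. Since $w^Ta\le r_k$,

$$\Big\|\sum_iw_ig_i\Big\|_1\le\lambda_k\quad\text{for some }w\in S_{\mathcal A}. \tag{5.2}$$

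### 5.2. Predictor step

If $\lambda_k\le\theta$, set $\tau=\min\{h,1-t_k\}$ and solve the dual pair

$$\min_d\{P(d,\tau)+\theta\|d\|\}=\max\Big\{w^T(a+\tau b):w\in S_{\mathcal A},\ \Big\|\sum_iw_ig_i\Big\|_1\le\theta\Big\}. \tag{5.3}$$

Both sides have solutions, by (5.2) and Lemma 2.2. If $d$ is long, the whole step $(d,\tau)$ is shortened. No step is rejected.

### 5.3. Statement of the algorithm

**Algorithm 5.1** Predictor-corrector method with linear programs.

1. Given $x_0,\rho,M,\epsilon$, set $t_0=0$ and $k=0$, and expand at $\bar z=z_0$.
2. If $t_k=1$, stop with *success*. If $x_k\notin X$, stop with *failure*.
3. Solve (5.1). If $\lambda_k>\theta$, set $z_{k+1}=z_k+(d,0)$.
4. Otherwise solve (5.3) for $(d,w)$, and set $z_{k+1}=z_k+s(d,\tau)$ with $s=h/\max\{h,\|d\|\}$. Output $u(t)=(x_k,w)$ for $t\in[t_k,t_{k+1})$, and also for $t=1$ if $t_{k+1}=1$.
5. If $\|z_{k+1}-\bar z\|>\Delta-h$, expand anew at $\bar z=z_{k+1}$. Increase $k$ and go to Step 2.

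## 6. Convergence

**Lemma 6.1.** *Algorithm 5.1 has properties (a)–(e) of Lemma 4.1, with $\ell=h$ and $E_k(t)=\phi(x_k,t)$. Its first $N$ iterations use at most $1+2hN/\Delta$ evaluations.*

*Proof.* *Model errors.* Steps have length at most $h$, and both $z_k$ and $z_{k+1}$ are within $\Delta$ of the center used at iteration $k$. Successive expansions are at least $\max\{1,\Delta/h-1\}\ge\Delta/(2h)$ iterations apart. This gives the evaluation count.

The number $\xi_k=|r_{k+1}-\psi_k(z_{k+1})|$ vanishes unless the model is renewed, and is then at most $\alpha\Delta$. Over any $N'$ consecutive iterations,

$$\sum\xi_k\le\alpha+2\alpha hN'. \tag{6.1}$$

Over one step, each linearization changes by at most $Mh=\alpha$. Indices outside $\mathcal A$ therefore cannot attain the maximum of the linearizations. Writing $(d_k,\tau_k)=z_{k+1}-z_k$, we obtain

$$\psi_k(z_{k+1})\le P(d_k,\tau_k)+\alpha h/2. \tag{6.2}$$

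*Parts (a) and (b).* Part (b) is immediate. Consider a predictor step and $t\in[t_k,t_{k+1}]$. Passing from $T_i$ at $z_k$ to $F_i$ at $(x_k,t)$ changes values and gradients by at most $2\alpha$. Hence, at $(u(t),t)$,

$$\|\nabla_xL\|_1\le\theta+2\alpha=\epsilon,\qquad|\partial_tL-w^Tb|\le2\alpha,\qquad\phi-F_i\le6\alpha\quad(i\in\mathcal A).$$

This proves (a).

*Parts (c) and (d).* The function $P(d,\tau)+\theta\|d\|$ is convex and equals $r_k$ at the origin. For a predictor step, (5.3) therefore gives

$$P(d_k,\tau_k)+\theta\|d_k\|\le(1-s)r_k+s\,w^T(a+\tau b)\le r_k+\tau_kw^Tb.$$

Moreover $\|d_k\|\ge h-\tau_k$ unless $t_{k+1}=1$. For a corrector step, $P(d_k,0)\le r_k-\theta h$. With (6.2), both kinds of step satisfy

$$r_{k+1}-r_k\le\int_{t_k}^{t_{k+1}}\omega\,dt+\epsilon\tau_k-\theta h+\alpha h/2+\xi_k,$$

except that the step reaching $t=1$ may need an extra term $\theta h\le\alpha$. Sum these inequalities, and use (6.1) and $|r_k-\phi(z_k)|\le\alpha$:

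$$\phi(z_{k'})-\phi(z_k)\le\int_{t_k}^{t_{k'}}\omega\,dt+\epsilon(t_{k'}-t_k)+4\alpha-11\alpha h(k'-k).$$

This implies (c) and the second claim of (d). If $t_{k+1}=t_{k'}$, it also gives $\phi(z_{k'})\le\phi(z_{k+1})+4\alpha\le E_k(t_{k+1})+5\alpha$, which proves the first claim.

*Part (e).* The iterations with $t_k=t_{k+1}=t$ are consecutive correctors. Let $\Psi(r)=\int_{-\infty}^rdr'/\mu(r',t)$. This function is nondecreasing and $(1/\epsilon)$-Lipschitz, with values in $[0,\Theta(t)]$.

For such a corrector take $u=(x_k,w)$, with $w$ from (5.2). Then $\sigma(u,t)\le\lambda_k+\alpha$ and $|L(u,t)-r_k|\le3\alpha$. Since $\lambda_kh\le\alpha$ and $\lambda_k>14\alpha$,

$$\mu(r,t)\le\max\{\epsilon,\lambda_k+\alpha\}\le\tfrac87\lambda_k\qquad\text{for }r\in[r_k-\lambda_kh,\ r_k].$$

By (6.2), $\Psi(r_{k+1})\le\Psi(r_k)-\frac78h+\frac1{32}h+\xi_k/\epsilon$. Summing over $N'$ correctors and using (6.1) gives $\frac{23}{32}hN'\le\Theta(t)+\frac1{16}$, which implies (e). ∎

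**Theorem 6.1.** *Theorems 4.1, 4.2 and 4.3 hold for Algorithm 5.1 with $\ell=h$, except for (4.4) and the last sentence of Theorem 4.2. In place of that sentence, under Assumption 1.2 the algorithm solves at most $32KM/\epsilon$ linear programs and uses at most $1+2K(16M/\epsilon)^{1/p}$ evaluations.*

*Proof.* Apart from (4.4), those proofs use only properties (a)–(e), which Lemma 6.1 supplies. There are $N\le K/h=16KM/\epsilon$ iterations, each with at most two linear programs. Lemma 6.1 then bounds the evaluations. ∎

## 7. Examples and a lower bound

### 7.1. Problem 1: A fold

Let $f=x^4/4-x^2/2+(2t-1)x$ and $c=4-x^2$. The KKT points are the roots of $x^3-x=1-2t$. They form an S-shaped curve, so no continuous KKT path exists on $[0,1]$, and no theorem that presupposes one applies. Assumptions 1.1–1.3 hold, so Theorems 4.2 and 6.1 do apply.

### 7.2. Problem 2: A pitchfork

Let $f=x^4+(1-2t)x^2$, with the same constraint. The path $x\equiv0$ has zero KKT residual, although it consists of local maximizers for $t>1/2$. For $p\ge2$ and each such $t$, Corollary 4.1 shows that Algorithm 3.1 returns a point within $O(\epsilon)$ of one of the minimizers $\pm\sqrt{t-1/2}$.

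### 7.3. Optimality of the exponent

The lower bound uses the classical device of hiding a bump between the evaluation points.

**Theorem 7.1.** *For each $p\ge1$ there is a semialgebraic family with $n=m=1$ and uniformly bounded derivatives up to order $p+1$ on $\Omega$, with the following properties. Each member satisfies Assumption 1.3, is strongly convex, and has a Lipschitz solution path on which the constraint is inactive. For small $\epsilon$, any deterministic method that achieves (4.3) for all $t$ on every member needs at least $c_p\epsilon^{-1/p}$ evaluations on some member, where $c_p>0$. This holds even if the method knows the family and the exact solution at $t=0$.*

*Proof.* Let $G(\xi,\zeta)=\kappa\,\xi(1-\xi^2)_+^{p+2}(1-\zeta^2)_+^{p+2}$, with $\kappa>0$ so small that all partial derivatives of order at most $p+1$ are bounded by $1/2$. Take $X=[-2,2]$, $c=1-x^2$ and

$$f(x,t)=\tfrac12x^2+s\,r^{p+1}G\Big(\frac xr,\frac{t-a}r\Big),\qquad s\in\{-1,0,1\},\quad0<r\le\tfrac12,\quad r\le a\le1-r.$$

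Then $\partial_{xx}f\ge1/2$ and $|\partial_{xt}f|\le1/2$. The minimizer is $1$-Lipschitz in $t$, satisfies $|x^*(t)|\le1/4$, and is zero at $t=0$.

Choose $\xi_0>0$ such that $\partial_\xi G(\xi,0)\ge\kappa/2$ for $|\xi|\le\xi_0$. Set $r^p=\epsilon\max\{4/\kappa,\ 2/\xi_0\}$, with $\epsilon\le1/4$ small enough that $r\le1/2$.

Suppose the method uses fewer than $\lfloor1/(2r)\rfloor$ evaluations when $s=0$. Then some interval $(a-r,a+r)\subset[0,1]$ contains the $t$-coordinate of no evaluation point. The method receives the same data for $s=1$ and $s=-1$, and so returns the same pair $(x,y)$ at $t=a$. By (4.3), $y\ge-\epsilon$ and

$$|x(1+2y)\pm r^p\partial_\xi G(x/r,0)|\le\epsilon$$

for both signs. Hence $|x|\le2\epsilon$ and $r^p|\partial_\xi G(x/r,0)|\le\epsilon$. But $|x|/r\le2\epsilon/r^p\le\xi_0$, so $r^p\partial_\xi G(x/r,0)\ge2\epsilon$. This is a contradiction. ∎

## 8. Conclusion and future work

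For definable problems satisfying Assumption 1.3, approximate local minimizers can be computed along the whole homotopy in $O(\epsilon^{-1/p})$ steps. Strongly convex families already require this order. For polynomial data, the constant $K$ depends only on the dimensions, the degree, $X$ and $p$. The particular problem enters the step bound only through $M$, which grows with the penalty parameter.

Several limitations remain. We have not estimated $K$, which may grow rapidly with the dimension. The algorithms take $\rho$ and $M$ as inputs, and they have not been tested numerically. Theorem 4.3 assumes the MFCQ along the path, so it does not cover the unbounded multiplier sets allowed in [15, Theorem 6.2]. Finally, Algorithm 5.1 solves $O(1/\epsilon)$ subproblems, more than Newton-type methods need on regular paths. We do not know whether $O(\epsilon^{-1/2})$ convex quadratic programs suffice under the assumptions of Theorem 4.2 with definable data.
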